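# The Exact Approximability of Robust Reinforcement Learning with General Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust reinforcement learning with general utility seeks a stationary policy that minimizes a nonlinear function of the occupancy measure under the worst kernel in a rectangular ambiguity set. For every continuous utility of finitely many features, we determine exactly how well this can be done in polynomial time. The optimal error is the amount by which the utility fails to be quasi-concave, measured at the scale on which the ambiguity can move the features. One algorithm, which only solves regularized robust problems with linear costs, approaches this error for all utilities and all scales. Achieving any smaller error is NP-hard. Thus, unless P = NP, global optimization is tractable precisely for quasi-concave utilities, while a convex utility such as negative entropy admits no nontrivial guarantee. The same quantity is the largest possible advantage of history-dependent policies over stationary ones. For smooth convex utilities in arbitrary dimension, we also give a polynomial-time algorithm whose error is within a factor two of the best possible.

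## 1 Introduction

Reinforcement learning (RL) with general utility minimizes a nonlinear function of the occupancy measure, and so can express exploration, risk aversion and safety requirements [7, 12, 24]. Two tractable cases are well understood. One has a fixed transition kernel and a convex utility [3, 12, 23, 24]. The other has a linear utility and a kernel chosen adversarially from a rectangular set [13, 18, 22].

Chen, Wen, Hu and Huang [6] combined the two models. For convex utilities they gave an algorithm for finding first-order critical points, and a second algorithm aimed at the global optimum. The second enumerates the vertices of the ambiguity set, and they asked how to reduce this enumeration. Kitamura et al. [14] later proved NP-hardness when the utility is a maximum of linear costs supplied with the input. Neither result tells a user with a particular utility what can be achieved. We therefore ask:

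**Q:** *For a given utility, what is the best global guarantee that can be obtained in polynomial time, and which algorithm obtains it?*

### 1.1 Our Contributions

We answer this question for every continuous utility $F$ of a fixed number of features. Suppose that changing the kernel moves the expected features of any policy by at most $\eta$. Taking $\eta$ large imposes no restriction. Let $D_\eta(F)$ be the largest value of
$$\min_i F(u_i)-F\Big(\sum_i w_iu_i\Big)$$
over convex combinations of points $u_i$ that lie within distance $\eta$ of each other.

- **Algorithm (Theorem 1).** Error $D_\eta(F)+\epsilon$ is achievable in polynomial time, without convexity, smoothness or vertex enumeration. The algorithm selects from a list of policies that depends on neither $F$ nor $\eta$.
- **Hardness (Theorem 2).** For every $F$ and $\eta$ with $D_\eta(F)>0$, achieving error $D_\eta(F)-\epsilon$ is NP-hard. The two theorems in fact match at every level of the optimal value.
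- **Structure (Theorem 3 and Corollary 1).** $D_\eta(F)$ is also the largest possible gain from memory and, for convex $F$, the largest possible duality gap. Unless P = NP, an approximation scheme exists if and only if $F$ is quasi-concave on all segments of length at most $\eta$.
- **Arbitrary dimension (Theorem 4).** For $L$-smooth convex utilities, the class studied in [6], error $L\eta^2/2+\epsilon$ is achievable in time polynomial in the dimension as well. The constant $1/2$ cannot be lowered below $1/4$ unless P = NP.

So the property that makes a utility tractable under robustness is quasi-concavity, rather than convexity. We also show that the global convergence argument of [6] has a gap, by exhibiting a suboptimal local minimum (Proposition 3).

### 1.2 Related Works

**RL with General Utility.** With a fixed kernel, convex utilities reduce to a sequence of linear costs [12, 17, 23]. Our Algorithm 2 uses the Frank–Wolfe update of [12], with a different analysis. Sweeping over linear objectives is a standard way to minimize low-dimensional quasi-concave functions [9]. Liu et al. [15] study uncertainty in the utility instead of the kernel.

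**Robust RL.** For linear utility, see [13, 18, 22], the complexity classification [21], and the entropy-regularized theory [16]. Besides [6], the closest work is [14]. It also gives a suboptimal local minimum, for a linear utility and an ambiguity set of two kernels. Memory is known to help in multi-objective stochastic games [5] and under subprocess constraints [8]. To our knowledge, no earlier work classifies utilities or gives matching approximation bounds for them.

**Approachability and Inapproximability.** Our fixed-point argument uses Blackwell's steering direction [4]. Its usual application to Markov games produces history-dependent policies with long-run guarantees [20], whereas we need one stationary policy at a fixed discount factor. Our reduction starts from a theorem of Guruswami and Lee [11], which extends the discrepancy hardness of [2]. The form of our result, one algorithm that is optimal for every member of a class, is modeled on Raghavendra's theorem [19]. We assume only P ≠ NP.

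## 2 The Problem and Its Threshold

**Notations.** $\Delta^{\mathcal X}$ is the probability simplex on $\mathcal X$, $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ is the Euclidean norm. For policies and kernels, $\|\cdot\|_{\rm row}$ is the largest $\ell_1$ norm of a row. Diameters are Euclidean, although Theorems 1–3 hold verbatim with diameters in any fixed norm.

**Assumption 1.** $\mathcal K$ is a rational polytope in the unit ball of $\mathbb R^d$, and $F:\mathcal K\to\mathbb R$ is continuous. Its modulus of continuity is $\omega(\delta):=\max\{|F(x)-F(x')|:\|x-x'\|\le\delta\}$.

An instance $M=(\mathcal S,\mathcal A,\Xi,\phi,\rho,\gamma)$ consists of finite state and action spaces, a set $\Xi$ of kernels, features $\phi:\mathcal S\times\mathcal A\to\mathcal K$, an initial distribution $\rho$, and a discount factor $\gamma\in(0,1)$.

**Assumption 2.** $\Xi=\times_s\Xi_s$, where each $\Xi_s\subset(\Delta^{\mathcal S})^{\mathcal A}$ is nonempty, compact and convex. In statements about running time, the data are rational with total size $|M|$, and each $\Xi_s$ is given by linear inequalities, possibly with auxiliary variables.

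For a stationary policy $\pi\in(\Delta^{\mathcal A})^{\mathcal S}$ and a kernel $\xi$, the occupancy measure and the *outcome* are
$$\lambda_{\pi,\xi}(s,a):=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_{\pi,\xi}(s_t=s,a_t=a),\qquad x_{\pi,\xi}:=\sum_{s,a}\lambda_{\pi,\xi}(s,a)\phi(s,a).$$
We study the problem
$$\Gamma^*:=\min_\pi\Gamma(\pi),\qquad \Gamma(\pi):=\max_{\xi\in\Xi}F(x_{\pi,\xi}).\tag{1}$$
This is the problem of [6] with utility $f(\lambda)=F(\sum_{s,a}\lambda(s,a)\phi(s,a))$. Indicator features, with $d=|\mathcal S||\mathcal A|$, give an arbitrary continuous $f$. Sections 3 and 4 fix $F$ and let the instance grow. Section 5 lets $d$ grow too.

**Sensitivity.** The outcome set $X(\pi):=\{x_{\pi,\xi}:\xi\in\Xi\}$ is compact and convex ([6, Proposition 5]; see Lemma 2). The *sensitivity* of $M$ is
$$\eta(M):=\max_\pi\operatorname{diam}X(\pi).$$
If $\|\xi-\xi'\|_{\rm row}\le2r$ for all $\xi,\xi'\in\Xi$, then $\eta(M)\le2\gamma r/(1-\gamma)$ by Lemma 1.

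**The Threshold.** An *$\eta$-configuration* consists of points $u_1,\dots,u_k\in\mathcal K$ with diameter at most $\eta$, together with weights $w\in\Delta^{[k]}$. Its mean is $\bar u=\sum_iw_iu_i$. For $c\ge\min F$, define
$$\psi_\eta(c):=\max\big\{\min_iF(u_i):F(\bar u)\le c\big\},\qquad D_\eta(F):=\max\big\{\min_iF(u_i)-F(\bar u)\big\},\tag{2}$$
where both maxima range over $\eta$-configurations. By Carathéodory's theorem $k=d+1$ suffices, so the maxima are attained. It follows that $\psi_\eta(c)\le c+D_\eta(F)$, with equality for some $c$.

The convex hull of a configuration also has diameter at most $\eta$. Hence $D_\eta(F)=0$ exactly when $F$ is quasi-concave on every segment of length at most $\eta$.

### 2.1 Examples of the Threshold

**Example 1: Risk Aversion.** For a suitably scaled cost $g$, take $\phi=(g,g^2)$ and $F(x)=x_1+\beta(x_2-x_1^2)$ with $\beta\ge0$. This is the variance-penalized objective of [7]. It is concave, so $D_\eta(F)=0$. The same holds for a ratio of two positive costs, which is quasi-concave.

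**Example 2: Exploration.** Let $\mathcal K=\Delta^{[d]}$ and $F(x)=\sum_ix_i\log x_i$. The vertices with uniform weights give $D_{\sqrt2}(F)=\log d$. This is the entire range of $F$.

**Example 3: Staying in a Band.** Let $F(x)=\max(|x|-w,0)$ on $[-1,1]$, with $w\ge0$ and $\eta\le2$. Only configurations with points on both sides of the band contribute, so $D_\eta(F)=\max(\eta/2-w,0)$. The problem becomes hard exactly when the sensitivity exceeds the width of the band.

**Example 4: Smooth Utilities.** If $\nabla F$ is $L$-Lipschitz, then
$$\min_iF(u_i)-F(\bar u)\le\frac L2\sum_iw_i\|u_i-\bar u\|^2=\frac L4\sum_{i,j}w_iw_j\|u_i-u_j\|^2\le\frac{L\eta^2}4.$$
Conversely, let $F(x)=\frac L2\|x\|^2$ on $\Delta^{[d]}$ and $\eta\le\sqrt2$. Take $\bar u$ uniform and $u_i=\bar u+\frac\eta{\sqrt2}(e_i-\bar u)$. This gives $D_\eta(F)\ge(1-1/d)L\eta^2/4$.

### 2.2 Soft Robust Policies for Linear Costs

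Fix a rational accuracy $\delta\in(0,1)$ and the temperature $\tau:=\delta/\lceil\log(2|\mathcal A|)\rceil$. Let $h(p):=\sum_ap_a\log p_a$, so that $-\delta\le\tau h(p)\le0$. For $y\in\mathbb R^d$, define
$$J_y(\pi,\xi):=\langle y,x_{\pi,\xi}\rangle+\tau\sum_{s,a}\lambda_{\pi,\xi}(s,a)\,h(\pi(\cdot|s)).$$
Its robust Bellman equation is
$$V_y(s)=\min_{p\in\Delta^{\mathcal A}}\max_{\xi_s\in\Xi_s}G_s(p,\xi_s;y,V_y),\tag{3}$$
where
$$G_s(p,\xi_s;y,V):=\sum_ap_a\Big[\langle y,\phi(s,a)\rangle+\gamma\sum_{s'}\xi_s(a,s')V(s')\Big]+\tau h(p).$$
Let $(\pi_y,\xi_y)$ consist of a saddle point of (3) at each state, and put $J^*(y):=(1-\gamma)\langle\rho,V_y\rangle$. Part 1 below is standard [16, 22].

**Proposition 1.** *Under Assumptions 1–2, $V_y$ and $\pi_y$ exist and are unique. For all $y,y',\pi$ and $\xi\in\Xi$:*

1. *$J_y(\pi_y,\xi)\le J^*(y)\le J_y(\pi,\xi_y)$. Moreover, $V_y$ and $\pi_y$ also solve (3) for the ambiguity set $\{\xi_y\}$.*
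2. *$\langle y,x\rangle\le\langle y,x_{\pi,\xi_y}\rangle+\delta$ for every $x\in X(\pi_y)$.*
3. *$\|\pi_y-\pi_{y'}\|_{\rm row}^2\le\frac{2\|y-y'\|}{\tau(1-\gamma)}$. If $\Xi$ is a singleton, then $\|\pi_y-\pi_{y'}\|_{\rm row}\le\frac{\|y-y'\|}{\tau(1-\gamma)}$.*

## 3 An Optimal Algorithm for Every Utility

Call a compact convex set $C\subset\mathcal K$ *responsive* if for every $\xi\in\Xi$ some policy $\pi$ has $x_{\pi,\xi}\in C$. Define
$$\underline\Gamma:=\inf\Big\{\max_{x\in C}F(x):C\text{ is responsive}\Big\}.$$
Every $X(\pi)$ is responsive, so $\underline\Gamma\le\Gamma^*$. We compete with this stronger benchmark.

**Proposition 2** (One Linear Cost Suffices). *Suppose Assumptions 1–2 hold and $\eta(M)\le\eta$. For every responsive $C$ there is $y$ with $\|y\|\le1$ such that a convex combination of maximizers of $F$ on $X(\pi_y)$ lies within distance $\delta$ of $C$. Consequently,*
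$$\Gamma(\pi_y)\le\psi_\eta\Big(\max_CF+\omega(\delta)\Big).\tag{4}$$

**Technical Novelty.** A linear cost controls $X(\pi_y)$ in one direction only, and the worst outcomes for $F$ may lie in other directions. Blackwell's method would correct this over time, but a stationary policy cannot. We instead use Kakutani's theorem to find a direction $y$ that points from $C$ to an average of the worst outcomes *of $\pi_y$ itself*. Robust optimality in that direction forces the average to be near $C$. The worst outcomes then form a configuration as in (2).

The fixed point need not be computed, since a grid contains a good approximation of it.

**Algorithm 1** (Linear Cost Sweep)

1. Take a rational net $\mathcal Y$ of the unit ball with mesh $\tau(1-\gamma)^3\delta^2/8$.
2. For each $y\in\mathcal Y$, solve (3) to obtain $\hat\pi_y$ with $\|\hat\pi_y-\pi_y\|_{\rm row}\le(1-\gamma)\delta/2$.
3. Cover $[-1,1]^d$ by a grid of cubes of diameter at most $\delta$. For each $y$, use linear programming to find a point of $X(\hat\pi_y)$ in each cube that meets this set. Let $\hat\Gamma_y$ be the largest value of $F$ at these points.
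4. Output the policy $\hat\pi_y$ with the smallest $\hat\Gamma_y$.

**Theorem 1** (Upper Bound for Every Utility). *Suppose Assumptions 1–2 hold and $\eta(M)\le\eta$. The output $\hat\pi$ of Algorithm 1 satisfies*
$$\Gamma(\hat\pi)\le\psi_\eta\big(\underline\Gamma+\omega(\delta)\big)+2\omega(\delta)\le\Gamma^*+D_\eta(F)+3\omega(\delta).\tag{5}$$
*The running time and the number of evaluations of $F$ are at most*
$$\Big(\frac{2d\log(2|\mathcal A|)}{(1-\gamma)\delta}\Big)^{O(d)}\operatorname{poly}(|M|).$$

**Remark:** Steps 1 and 2 use neither $F$ nor $\eta$. One list of policies, whose length is independent of $|\mathcal S|$, serves all utilities of the given features.

## 4 Matching Lower Bounds

### 4.1 Hardness for Every Utility

**Theorem 2** (Lower Bound for Every Utility). *Suppose Assumption 1 holds. Fix $\eta>0$, $c\ge\min F$, a number $\epsilon$ with $0<2\epsilon<\psi_\eta(c)-c$, and a rational $r\in(0,1]$. There are constants $k$ and $\gamma$ for which it is NP-hard to distinguish*
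$$\Gamma^*\le c+\epsilon\qquad\text{from}\qquad\Gamma^*\ge\psi_\eta(c)-\epsilon.$$
*This holds for instances with $\eta(M)\le\eta$, $k$ actions, discount factor $\gamma$, strictly positive $\rho$ and kernels, and $(s,a)$-rectangular interval ambiguity sets of $\ell_1$ diameter at most $2r$.*

*Moreover, unless P = NP, no polynomial-time algorithm finds $\pi$ with $\Gamma(\pi)<\psi_\eta(c)-\epsilon$ on all such instances with $\Gamma^*\le c+\epsilon$.*

**Remark:** Choosing $c$ with $\psi_\eta(c)=c+D_\eta(F)$ rules out every additive error below $D_\eta(F)$. In Example 2, it is NP-hard to tell whether the optimal worst-case entropy is at least $\log d-\epsilon$ or at most $\epsilon$. The difficulty does not come from the inner maximization, which Step 3 of Algorithm 1 approximates in polynomial time.

**Proof Sketch.** Take a configuration attaining $\psi_\eta(c)$, and regard its points as colors. The adversary selects a hyperedge, and the agent is sent to a random vertex of it. There, action $i$ leads to an absorbing state with feature $u_i$, but its success probability is uncertain. A deterministic policy is unaffected by this uncertainty, so a balanced coloring has outcome near $\bar u$. Against a randomized policy, the adversary can make the most likely action prevail. If every coloring has a monochromatic hyperedge, the adversary can therefore always force an outcome near some $u_i$.

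### 4.2 Memory, Duality and the Dichotomy

Let $\Gamma^{\rm hist}$ be the inf–sup value of (1) when both players may randomize and use the history, with the adversary choosing a kernel in $\Xi$ before each action. The utility is still applied to the expected discounted features. Let $\Gamma^{\rm dual}:=\max_\xi\min_\pi F(x_{\pi,\xi})$.

**Theorem 3** (Value of Memory and Duality Gap). *Under Assumptions 1–2,*
$$\sup_{M:\,\eta(M)\le\eta}\big(\Gamma^*-\Gamma^{\rm hist}\big)=D_\eta(F).$$
*If $F$ is convex, the same identity holds with $\Gamma^{\rm dual}$ in place of $\Gamma^{\rm hist}$.*

**Corollary 1** (Dichotomy). *Let $F$ be Hölder continuous and computable in polynomial time, and assume P ≠ NP. For instances with $\eta(M)\le\eta$, the following are equivalent.*

1. *$F$ is quasi-concave on every segment of length at most $\eta$.*
2. *An $\epsilon$-optimal policy can be found in time $\operatorname{poly}(|M|,(1-\gamma)^{-1},\epsilon^{-1})$.*
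3. *For every fixed $\epsilon>0$ and $\gamma$, an $\epsilon$-optimal policy can be found in polynomial time.*
4. *$\Gamma^*\le\Gamma^{\rm hist}$ on every instance.*

Indeed, Theorem 1 gives 1⇒2, and 2⇒3 is immediate. Theorem 2 gives 3⇒1, and Theorem 3 gives 1⇔4.

**Remark:** With no bound on the sensitivity, a convex $F$ is tractable only if it is monotone along every segment. This does not conflict with the tractability of entropy-regularized robust RL [16]. That objective has one nonlinear term per state, so it is not a fixed function of finitely many features.

## 5 Convex Utility in Arbitrary Dimension

For large $d$ it is natural to try descent on $\Gamma$. Theorem 3 of [6] asserts that such a method converges globally for convex utilities. It rests on Proposition 7 of [6], whose proof constructs a descent direction for one fixed kernel and then uses it for all kernels. A common descent direction need not exist.

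**Proposition 3.** *There is an instance with four states, two actions, an $(s,a)$-rectangular interval ambiguity set and a convex quadratic utility for which $\Gamma$ has a suboptimal local minimum. This remains true with strictly positive $\rho$ and kernels, and with softmax parameters in a sufficiently large box.*

A different iteration does have a global guarantee.

**Assumption 3.** $F$ is convex, $\|\nabla F\|\le\ell$, and $\nabla F$ is $L$-Lipschitz on $\mathcal K$.

**Algorithm 2** (Frank–Wolfe with a Robust Planner)

Choose $z_0$ to be any feature vector, and set $\alpha:=\delta\tau(1-\gamma)^2/(4(L+1)^2)$. For $t=0,1,\dots$:

1. Set $y_t=\nabla F(z_t)+\delta z_t$.
2. Solve (3) for $(\pi_t,\xi_t)=(\pi_{y_t},\xi_{y_t})$, and set $x_t=x_{\pi_t,\xi_t}$.
3. If $\|x_t-z_t\|\le\delta$, output $\pi_t$. Otherwise set $z_{t+1}=z_t+\alpha(x_t-z_t)$.

**Theorem 4** (Global Guarantee for Smooth Convex Utility). *Suppose Assumptions 1–3 hold and $\eta(M)\le\eta$. Algorithm 2 stops after $O((\ell+1)/(\alpha\delta^3))$ iterations, and its output $\hat\pi$ satisfies*
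$$\Gamma(\hat\pi)\le\Gamma^{\rm dual}+\frac{L\eta^2}2+(3L+7)\delta.$$
*Given a gradient oracle, it runs in time $\operatorname{poly}(|M|,d,\ell,L,(1-\gamma)^{-1},\delta^{-1})$.*

**Remark:** Since $\Gamma^{\rm dual}\le\Gamma^*$, the error is at most $L\eta^2/2+O((L+1)\delta)$. By Example 4 and Theorem 2, no polynomial-time algorithm replaces $1/2$ by a constant below $1/4$ unless P = NP. The output is the last policy rather than a mixture, and the analysis increases a dual potential rather than decreasing $F$.

## 6 Conclusion

For every continuous utility of finitely many features, $\psi_\eta$ is the exact limit of polynomial-time optimization over stationary policies, and linear costs suffice to reach it. Two questions remain open. In unbounded dimension, our bounds for smooth convex utilities differ by a factor two. Also, our hard instances have $1-\gamma$ much smaller than the ambiguity radius, so the threshold may be lower when both quantities are prescribed.

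# Appendix

## A Supporting Lemmas

**Lemma 1.** *Let $x$ and $x'$ be the outcomes of $(\rho,\pi,\xi)$ and $(\rho',\pi',\xi')$. Then*
$$\|x-x'\|\le\|\rho-\rho'\|_1+\frac{\|\pi-\pi'\|_{\rm row}+\gamma\|\xi-\xi'\|_{\rm row}}{1-\gamma}.$$

*Proof.* The occupancy measure $\lambda$ and its state marginal $\mu$ satisfy $\lambda(s,a)=\mu(s)\pi(a|s)$ and $\mu(s')=(1-\gamma)\rho(s')+\gamma\sum_{s,a}\lambda(s,a)\xi_s(a,s')$. Therefore
$$\|\lambda-\lambda'\|_1\le\|\pi-\pi'\|_{\rm row}+(1-\gamma)\|\rho-\rho'\|_1+\gamma\|\xi-\xi'\|_{\rm row}+\gamma\|\lambda-\lambda'\|_1.$$
Rearrange, and use $\|x-x'\|\le\|\lambda-\lambda'\|_1$. □

**Lemma 2.** *$X(\pi)$ is the set of points $\sum_{s,a}\mu(s)\pi(a|s)\phi(s,a)$ for which some $\nu$ satisfies*
$$\mu\ge0,\qquad\nu_s\in\mu(s)\Xi_s,\qquad\mu(s')=(1-\gamma)\rho(s')+\gamma\sum_{s,a}\pi(a|s)\nu_s(a,s').$$
*In particular, $X(\pi)$ is convex. For polyhedral $\Xi_s$ it is described by a linear system of polynomial size.*

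*Proof.* Given $\xi$, let $\mu$ be its state occupancy and set $\nu_s=\mu(s)\xi_s$. Conversely, write $\nu_s=\mu(s)\xi_s$ with $\xi_s\in\Xi_s$. Then $\xi\in\Xi$ by rectangularity, and the last equation has the state occupancy of $(\pi,\xi)$ as its unique solution. The first two constraints define a convex cone, which for polyhedra is obtained by homogenizing the inequalities. □

**Lemma 3.** *The function $\psi_\eta$ is nondecreasing and right-continuous. For $\eta,\epsilon>0$ and $c\ge\min F$, there is an $\eta$-configuration of $k\ge2$ rational points with uniform weights such that*
$$F(\bar u)\le c+\epsilon/2,\qquad\min_iF(u_i)\ge\psi_\eta(c)-\epsilon/2.\tag{6}$$

*Proof.* Monotonicity is clear. If $c_n\downarrow c$, a subsequence of maximizing configurations with $d+1$ points converges to a configuration feasible for $c$. This gives right-continuity.

For (6), shrink a maximizing configuration slightly toward its mean, so that its diameter is below $\eta$. Approximate its points by rational points of $\mathcal K$, and its weights by fractions $n_i/k$ with $k\ge2$. List the $i$th point $n_i$ times. Continuity of $F$ gives (6). □

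## B Proof of Proposition 1

The right side of (3) defines a $\gamma$-contraction in the sup norm, so $V_y$ exists and is unique. The function $G_s$ is continuous and affine in $\xi_s$. By Pinsker's inequality it is $\tau$-strongly convex in $p$ for the $\ell_1$ norm. The minimax theorem gives a saddle point, and its $p$ component is unique.

*Part 1.* Define $(T^{\pi,\xi}V)(s):=G_s(\pi(\cdot|s),\xi_s;y,V)$. This is a monotone contraction, and its fixed point $V^{\pi,\xi}$ satisfies $(1-\gamma)\langle\rho,V^{\pi,\xi}\rangle=J_y(\pi,\xi)$. The saddle inequalities say that
$$T^{\pi_y,\xi}V_y\le V_y\le T^{\pi,\xi_y}V_y.$$
Iterating gives $V^{\pi_y,\xi}\le V_y\le V^{\pi,\xi_y}$, which proves the first claim. The second saddle inequality is an equality at $\pi=\pi_y$, which proves the claim about $\{\xi_y\}$.

*Part 2.* Since $-\delta\le\tau h\le0$, Part 1 gives
$$\langle y,x_{\pi_y,\xi}\rangle\le J_y(\pi_y,\xi)+\delta\le J_y(\pi,\xi_y)+\delta\le\langle y,x_{\pi,\xi_y}\rangle+\delta.$$

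*Part 3.* Let $e:=\|y-y'\|/(1-\gamma)$. Contraction gives $\|V_y-V_{y'}\|_\infty\le e$. Hence each bracket in $G_s$ changes by at most $\|y-y'\|+\gamma e=e$.

Fix $s$, and let $g(p):=\max_{\xi_s}G_s(p,\xi_s;y,V_y)$. Define $g'$ likewise for $y'$, and let $p,p'$ be their minimizers. Strong convexity gives
$$\tau\|p-p'\|_1^2\le(g-g')(p')-(g-g')(p)\le2e.$$
If $\Xi$ is a singleton, $g-g'$ is linear with coefficients bounded by $e$. The middle expression is then at most $e\|p-p'\|_1$. □

## C Proof of Proposition 2

Let $H(y)$ be the convex hull of the maximizers of $F$ on $X(\pi_y)$. It is a nonempty convex subset of $X(\pi_y)$.

We first check that $H$ has a closed graph. The map $(y,\xi)\mapsto x_{\pi_y,\xi}$ is continuous by Proposition 1(3) and Lemma 1. Suppose $y_n\to y$ and $z_n\to z$ with $z_n\in H(y_n)$. By Carathéodory's theorem,
$$z_n=\sum_{i=1}^{d+1}w_{n,i}\,x_{\pi_{y_n},\xi_{n,i}},$$
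where each $\xi_{n,i}$ is a worst-case kernel for $\pi_{y_n}$. Pass to a subsequence along which the weights and kernels converge. By continuity the limiting kernels are worst-case for $\pi_y$, so $z\in H(y)$.

Let $P$ be the Euclidean projection onto $C$, and define the continuous map
$$y(z):=\frac{z-Pz}{\max(\|z-Pz\|,\delta)}.$$
Kakutani's theorem, applied to $z\mapsto H(y(z))$ on $\mathcal K$, gives $z\in H(y(z))$. Put $y=y(z)$, so that $\|y\|\le1$.

Since $C$ is responsive, some $\pi$ has $x_{\pi,\xi_y}\in C$. Proposition 1(2) and the projection inequality give
$$\langle y,z\rangle\le\langle y,x_{\pi,\xi_y}\rangle+\delta\le\langle y,Pz\rangle+\delta.$$
If $\|z-Pz\|>\delta$, then $\langle y,z-Pz\rangle=\|z-Pz\|>\delta$, a contradiction. Thus $z$ is within $\delta$ of $C$, and $F(z)\le\max_CF+\omega(\delta)$.

Finally, $z$ is a convex combination of points $u_i\in X(\pi_y)$ with $F(u_i)=\Gamma(\pi_y)$. These points have diameter at most $\eta$, so (4) follows from (2). □

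## D Proof of Proposition 3

The states are $v_1,v_2$ and two absorbing states $o_0,o_1$. The actions are $0$ and $1$. At $v_j$, action $a$ moves to $o_a$ with probability $t_{j,a}\in[1/19,1]$ and otherwise stays. Set
$$\phi(v_j,a)=\phi(o_a,\cdot)=a,\quad\gamma=\tfrac{19}{20},\quad\rho(v_1)=\tfrac25,\quad\rho(v_2)=\tfrac35,\quad F(x)=(x-\tfrac25)^2.$$
Write $p_j=\pi(1|v_j)$. The outcome is $\frac25W_1+\frac35W_2$, where $W_j\in[0,1]$ is the outcome from $v_j$ and depends only on $p_j,t_{j,0},t_{j,1}$. The policy $p=(1,0)$ has $\Gamma=0$, and $p=(0,1)$ has $\Gamma=0.04$.

With $t_{2,1}=1$ and $t_{2,0}=1/19$, the Bellman equation is $W_2=p_2+0.9(1-p_2)W_2$. So $p_2\ge1/2$ implies $W_2\ge10/11$, and therefore $\Gamma\ge(6/11-2/5)^2>0.02$.

At $p_2=1/2$, the adversary can obtain both $W_2=10/11$ and, by symmetry, $W_2=1/11$. Then $X(\pi)$ has length at least $27/55$, so $\Gamma\ge(27/110)^2>0.06$.

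Hence the minimum of $\Gamma$ over $\{p_2\ge1/2\}$ is attained where $p_2>1/2$. It is a local minimum with value above $0.02$, while $\Gamma^*=0$. All comparisons are strict. By Lemma 1 they survive mixing $\rho$ and the kernels slightly with the uniform distribution, and restricting to a large softmax box. □

## E Proof of Theorem 1

**Error.** Fix a responsive $C$, and let $y^*$ be given by Proposition 2. Let $y\in\mathcal Y$ be nearest to $y^*$. Proposition 1(3) gives $\|\pi_y-\pi_{y^*}\|_{\rm row}\le(1-\gamma)\delta/2$. By Step 2 and Lemma 1, the outcomes of $\hat\pi_y$ and $\pi_{y^*}$ differ by at most $\delta$ under every kernel. Hence $\Gamma(\hat\pi_y)\le\Gamma(\pi_{y^*})+\omega(\delta)$.

For every $y'\in\mathcal Y$, Step 3 ensures $\Gamma(\hat\pi_{y'})-\omega(\delta)\le\hat\Gamma_{y'}\le\Gamma(\hat\pi_{y'})$. Therefore
$$\Gamma(\hat\pi)\le\hat\Gamma_y+\omega(\delta)\le\psi_\eta\Big(\max_CF+\omega(\delta)\Big)+2\omega(\delta).$$
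Taking the infimum over $C$ and using Lemma 3 gives the first inequality in (5). The second follows from $\psi_\eta(c)\le c+D_\eta(F)$ and $\underline\Gamma\le\Gamma^*$.

**Running time.** The net and the grid have sizes within the stated bound. By Lemma 2, Step 3 solves one linear program of polynomial size for each net point and cube.

Each Bellman update in Step 2 minimizes a convex function over a simplex. Its values and subgradients are obtained by linear programming over $\Xi_s$. The ellipsoid method [10] performs the update to precision $\zeta$ in time polynomial in the input size and $\log(1/\zeta)$.

After $O((1-\gamma)^{-1}\log(1/\zeta))$ rounds, value iteration is within $O(\zeta/(1-\gamma))$ of $V_y$. By strong convexity, a $\zeta$-minimizer in the next round is within $O(\sqrt{\zeta/(\tau(1-\gamma))})$ of $\pi_y$. So it suffices to take $\zeta$ a small multiple of $\tau(1-\gamma)^3\delta^2$. □

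## F Proof of Theorem 2

We use the following consequence of [11, Theorem 1.1].

> For all fixed integers $Q,k\ge2$, it is NP-hard to distinguish the following cases for a $Qk$-uniform hypergraph $(\mathcal V,\mathcal E)$.
>
> **Yes:** some coloring $\chi:\mathcal V\to[k]$ uses every color at least $Q-1$ times in every hyperedge.
>
> **No:** every coloring $\mathcal V\to[k]$ has a monochromatic hyperedge.

**Constants.** Take $u_1,\dots,u_k$ and $\bar u$ from Lemma 3. Choose a rational $\delta\in(0,1)$ with $\omega(\delta)\le\epsilon/2$, and set
$$Q=\lceil6/\delta\rceil,\qquad b=\frac{\delta}{6k},\qquad1-\gamma=\frac{br\delta}{18},\qquad\kappa=\frac{(1-\gamma)\delta}6.$$
None of these depends on the hypergraph.

**Construction.** The action set is $[k]$. The states are an initial root, the hyperedges, the vertices, and absorbing states $o_1,\dots,o_k$.

- The root stays in place with probability $1-r$. The remaining mass $r$ may be distributed arbitrarily over $\mathcal E$.
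- A hyperedge moves to a uniformly random one of its $Qk$ vertices.
- At a vertex $v$, action $a$ moves to $o_a$ with probability $t_{v,a}\in[br,r]$ and otherwise stays at $v$.

The adversary's choices are independent across state-action pairs. Each row set is an interval set of $\ell_1$ diameter at most $2r$. The feature is $u_i$ at $o_i$ and $\bar u$ elsewhere. All outcomes lie in $\operatorname{conv}\{u_i\}$, so the sensitivity is at most $\eta$.

**Outcomes.** Fix any policy and kernel. Let $T$ be the absorption time, let $o_I$ be the absorbing state reached, and put $q_i=\mathbb P(I=i)$. Then $\mathbb ET\le1/r+1+1/(br)\le3/(br)$. The outcome is $x=\mathbb E[(1-\gamma^T)\bar u+\gamma^Tu_I]$, so
$$\Big\|x-\sum_iq_iu_i\Big\|\le2\,\mathbb E[1-\gamma^T]\le2(1-\gamma)\,\mathbb ET\le\frac\delta3.\tag{7}$$

**Yes case.** Play $\chi(v)$ at each vertex $v$. Under every kernel, a run that reaches $v$ is absorbed at $o_{\chi(v)}$. Hence $q_i\ge(Q-1)/(Qk)$ for all $i$. So $q$ is a mixture that gives weight $1-1/Q$ to the uniform distribution, and $\|\sum_iq_iu_i-\bar u\|\le2/Q\le\delta/3$. By (7), every outcome of this policy is within $2\delta/3$ of $\bar u$.

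**No case.** Given any stationary $\pi$, let $\chi_\pi(v)$ be a most likely action at $v$. Let $e$ be a hyperedge that is monochromatic under $\chi_\pi$, with color $i$. The adversary sends all of the root's free mass to $e$. It sets $t_{v,i}=r$, and $t_{v,a}=br$ for $a\ne i$.

For $v\in e$ we have $\pi(i|v)\ge1/k$. The probability of absorption outside $o_i$, starting from $v$, is
$$\frac{b(1-\pi(i|v))}{\pi(i|v)+b(1-\pi(i|v))}\le kb=\frac\delta6.$$
Thus $\|\sum_jq_ju_j-u_i\|\le\delta/3$. By (7), some outcome of $\pi$ is within $2\delta/3$ of $u_i$.

**Positivity.** Mix $\rho$ and every transition row with the uniform distribution, giving the latter weight $\kappa$. This preserves the interval form, the diameter bound and the sensitivity bound. By Lemma 1, each outcome moves by at most $2\kappa/(1-\gamma)=\delta/3$.

For the resulting instance, (6) and $\omega(\delta)\le\epsilon/2$ give $\Gamma^*\le c+\epsilon$ in the Yes case and $\Gamma^*\ge\psi_\eta(c)-\epsilon$ in the No case. The construction takes polynomial time.

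Finally, the No-case argument shows that whenever $\Gamma(\pi)<\psi_\eta(c)-\epsilon$, the coloring $\chi_\pi$ has no monochromatic hyperedge. This can be checked in polynomial time. An algorithm that finds such a policy in the Yes case would therefore distinguish the two cases. □

## G Proof of Theorem 3

**Upper bounds.** Letting $\delta\to0$ in (4) and using Lemma 3 gives
$$\Gamma^*\le\psi_\eta(\underline\Gamma)\le\underline\Gamma+D_\eta(F).$$

Fix a history-dependent policy, and let $C$ be the closure of its set of outcomes. This set is convex, because the adversary may choose between two strategies by an initial coin toss. Under a fixed kernel, the occupancy measure of any policy is also that of a stationary policy [1, Chapter 3]. So $C$ is responsive, and $\underline\Gamma\le\Gamma^{\rm hist}$.

If $F$ is convex, the set $\{F\le\Gamma^{\rm dual}\}$ is responsive, so $\underline\Gamma\le\Gamma^{\rm dual}$.

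**Lower bounds.** If $D_\eta(F)=0$, use an instance with constant features. Otherwise choose $c$ with $\psi_\eta(c)=c+D_\eta(F)$ and a small $\epsilon>0$. From the construction in Appendix F, keep only one vertex $v$ and the absorbing states. Start at $v$, and omit the positivity step.

The No-case calculation gives $\Gamma^*\ge c+D_\eta(F)-\epsilon$. Bound (7) remains valid for history-dependent strategies, since absorption has probability at least $br$ at each step.

The policy that draws its first action uniformly and then repeats it makes $q$ uniform against every adversary. Hence $\Gamma^{\rm hist}\le c+\epsilon$. For a known kernel, the stationary policy $\pi(a|v)\propto1/t_{v,a}$ also makes $q$ uniform. Hence $\Gamma^{\rm dual}\le c+\epsilon$. Let $\epsilon\to0$. □

## H Proof of Theorem 4

Put $\tilde F(z):=F(z)+\frac\delta2\|z\|^2$, so that $y_t=\nabla\tilde F(z_t)$. Put $\beta:=1/(\tau(1-\gamma)^2)$.

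**A lower bound on $J^*$.** For all $y,y'$,
$$J^*(y')\ge J^*(y)+\langle y'-y,x_{\pi_y,\xi_y}\rangle-\beta\|y'-y\|^2.\tag{8}$$
To see this, let $\pi'$ solve (3) for $y'$ and the ambiguity set $\{\xi_y\}$. Proposition 1(1) gives
$$J^*(y')\ge J_{y'}(\pi_{y'},\xi_y)\ge J_{y'}(\pi',\xi_y)=J_y(\pi',\xi_y)+\langle y'-y,x_{\pi',\xi_y}\rangle,$$
and $J_y(\pi',\xi_y)\ge J^*(y)$. Since $\pi_y$ solves the same singleton problem for $y$, Proposition 1(3) and Lemma 1 give $\|x_{\pi',\xi_y}-x_{\pi_y,\xi_y}\|\le\beta\|y'-y\|$. This proves (8).

**Termination.** Define the potential
$$\Psi_t:=J^*(y_t)+\tilde F(z_t)-\langle y_t,z_t\rangle.$$
By (8) and the inequality $\tilde F(z_{t+1})\ge\tilde F(z_t)+\langle y_t,z_{t+1}-z_t\rangle$,
$$\Psi_{t+1}-\Psi_t\ge\langle y_{t+1}-y_t,\,x_t-z_{t+1}\rangle-\beta\|y_{t+1}-y_t\|^2.$$
We have $x_t-z_{t+1}=\frac{1-\alpha}\alpha(z_{t+1}-z_t)$. Also, $\tilde F$ is $\delta$-strongly convex and $(L+1)$-smooth. Hence, in every iteration that does not stop,
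$$\Psi_{t+1}-\Psi_t\ge\big[\alpha(1-\alpha)\delta-\alpha^2\beta(L+1)^2\big]\|x_t-z_t\|^2\ge\frac{\alpha\delta^3}4.\tag{9}$$
Moreover, $J^*(y_t)-\langle y_t,x_t\rangle\in[-\delta,0]$ and $|\langle y_t,x_t-z_t\rangle|\le2(\ell+1)$, while $\tilde F$ varies by at most $2(\ell+1)$. So all $\Psi_t$ lie in an interval of length $6\ell+7$. The iteration bound follows.

**Error.** We may assume $\eta\le2$. Suppose the algorithm stops at time $t$, and let $x\in X(\pi_t)$. Since $x_t\in X(\pi_t)$, we have $\|x-z_t\|\le\eta+\delta$. Choose $x'=x_{\pi',\xi_t}$ with $F(x')\le\Gamma^{\rm dual}$. Smoothness, Proposition 1(2) and convexity give, in turn,
$$\begin{aligned}
F(x)&\le\tilde F(z_t)+\langle y_t,x-z_t\rangle+\tfrac{L+\delta}2(\eta+\delta)^2\\
&\le\tilde F(z_t)+\langle y_t,x'-z_t\rangle+\delta+\tfrac{L+\delta}2(\eta+\delta)^2\\
&\le F(x')+\tfrac32\delta+\tfrac{L+\delta}2(\eta+\delta)^2\\
&\le\Gamma^{\rm dual}+\tfrac{L\eta^2}2+(3L+6)\delta.
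\end{aligned}$$

**Finite precision.** Fix $\zeta>0$. After approximating $V_y$ as in Appendix E, concave maximization over each $\Xi_s$ yields $\check\xi\in\Xi$ with
$$\min_pG_s(p,\check\xi_s;y,V_y)\ge V_y(s)-\zeta\quad\text{for all }s.$$
Let $\check V,\check\pi$ solve (3) for $\{\check\xi\}$. Monotonicity and contraction give $V_y-\zeta/(1-\gamma)\le\check V\le V_y$. The proof of (8) therefore applies with $x_{\check\pi,\check\xi}$ in place of $x_{\pi_y,\xi_y}$, at an additional cost of $\zeta$. Also,
$$G_s(\pi_y(\cdot|s),\check\xi_s;y,\check V)\le V_y(s)\le\check V(s)+\frac\zeta{1-\gamma},$$
so strong convexity gives $\|\check\pi-\pi_y\|_{\rm row}^2\le2\zeta/(\tau(1-\gamma))$.

By Lemma 1, using $(\check\pi,\check\xi)$ and rounding the policies and occupancy measures to precision $\zeta$ changes the termination and error estimates by at most a polynomial multiple of $\sqrt\zeta$. An inverse-polynomial $\zeta$ thus preserves half of the increase in (9) and adds at most $\delta$ to the error. □
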